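# A short proof of uniform consistency for the monotonized histogram, with application to renewal processes

Claude

*Autonomous unpublished manuscript*

## Abstract.

Let $G$ be a lifetime distribution function with $G(0)=0$ and finite mean $\mu$, and let $X_1,X_2,\ldots$ be independent with the residual life density $f=(1-G)/\mu$. Watelet (1984) estimated $G$ by $1-\tilde f_n/\tilde f_n(0)$, where $\tilde f_n$ is a histogram made nonincreasing by pooling. He proved strong uniform consistency when $G$ is continuous and the cells shrink, not too quickly near $0$. He also allowed a jump at a finite right endpoint $\tau$ of the support, either by excluding a neighbourhood of $\tau$ or by adapting the partition there.

We give a short self-contained proof of all three cases. It uses one property of pooling and one binomial estimate, which serves the interior, the tail and both endpoints at once. The lower bounds on cell lengths are weakened: only the first cell, and in the adapted case the cell ending at $\tau$, must be long compared with $(\log n)/n$. The same property of pooling gives Watelet's inequality $\sup|\tilde f_n-f|\le\sup|\hat f_n-f|$, where $\hat f_n$ is the original histogram.

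## 1. Introduction.

### 1.1. Introductory example.

A water company has long operated $n$ identical pumps, each replaced on failure, and has kept no records. Starting today, an engineer notes how long each pump continues to run. From these remaining running times she wishes to recover the distribution of the whole life of a pump.

### 1.2. Mathematical model.

Let $G$ be the distribution function of a lifetime, with $G(0)=0$ and mean $\mu<\infty$. In a stationary renewal process the residual life has density

$$\text{(i)}\qquad f(x)=\frac{1-G(x)}{\mu},\qquad x\ge 0 .$$

We take $X_1,X_2,\ldots$ to be independent with this density. Nothing else from renewal theory is used.

### 1.3. The problem.

We want a monotone estimator of $G$, based on $X_1,\ldots,X_n$, that converges uniformly with probability one. The function $G$ will be continuous, apart from a possible jump at $\tau=\inf\{x:G(x)=1\}$.

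### 1.4. Method of solution.

By (i), $G=1-f/f(0)$ on $[0,\infty)$. Following a suggestion of Cox (1969), Watelet (1984) substitutes for $f$ a histogram $\tilde f_n$ monotonized by the method of Ayer et al. (1955):

$$\text{(ii)}\qquad \tilde G_n=1-\tilde f_n/\tilde f_n(0).$$

The value at $0$ is the delicate one. Without grouping, the corresponding monotone estimator is inconsistent there (see Woodroofe and Sun, 1993).

Our argument has two steps. First, pooling moves mass only to the left. This traps $\tilde f_n(x)$ between the empirical densities of two intervals, each having one end that we may choose. Second, the empirical density is accurate simultaneously on all intervals that are long compared with $(\log n)/n$. We choose the free ends to make both intervals that long. Near an endpoint there may be no room to do so, but then the interval contains the end cell, which is long enough by hypothesis.

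### 1.5. Summary and results.

Theorem 4.3 contains all three parts of Watelet's main theorem (his 5.3), under weaker conditions on the partitions. Its proof consists of lemmas 2.2 and 3.2, their combination in theorem 3.3, and an algebraic identity. Theorems 2.4 and 4.4 recover his comparison of $\tilde f_n$ with the ordinary histogram and the resulting transfer of rates to $\tilde G_n$.

Watelet first derives a min-max formula through a study of clusters (his 2.4–2.13). He then proves pointwise consistency by three arguments: in the interior (4.2), at $0$ (4.3) and at $\tau$ (4.7). A Pólya-type lemma (4.5) makes the convergence uniform.

The shortest alternative that we can assemble from the literature has the same divisions. One identifies $\tilde f_n$ as the slope of a concave majorant. The interior is treated by the Glivenko–Cantelli theorem, Marshall's lemma and the convergence of derivatives of concave functions, as in Samworth (2025, corollary 2.4) for ungrouped data. The endpoints need an additional ratio limit theorem, such as those of Wellner (1978), and Pólya's argument finishes the proof.

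The proof below uses none of these results and has no pointwise stage. Its only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma, each applied once. The ideas it borrows are credited in 2.1 and 3.1. We have not been able to consult the related papers of Winter (1987) and Watelet and Winter (1991).

### 1.6. Notation.

In sections 2 and 3, $f$ is any nonincreasing right-continuous density on $[0,\infty)$ with $f(0)<\infty$, and the $X_i$ are independent with density $f$. We put $\tau=\inf\{x:f(x)=0\}\le\infty$, in agreement with 1.3. The law of $X_1$ is $Q$, and the empirical measure of $X_1,\ldots,X_n$ is $Q_n$. The *empirical density* of $[s,t)$ is

$$A(s,t)=\frac{Q_n[s,t)}{t-s}.$$

For each $n$ we are given *partition points* $0=t_1<t_2<\cdots$, tending to infinity and depending on $n$. The intervals $[t_k,t_{k+1})$ are the *cells*, and $\delta_n$ is the supremum of their lengths. The histogram $\hat f_n$ equals $A(t_k,t_{k+1})$ on the $k$-th cell. Thus, for partition points $s<t$, $A(s,t)$ is the mean of $\hat f_n$ over $[s,t)$. Finally, $\|g\|_J=\sup_{x\in J}|g(x)|$.

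## 2. Monotonization of histograms.

### 2.1. Introduction.

Call the maximal intervals on which a histogram is constant its *blocks*. A *pooling step* selects a block that is lower than its right neighbour and replaces the histogram, on the union of the two, by its mean there. The histogram $\hat f_n$ has finitely many blocks. The last is unbounded, has height $0$, and is never affected. Each step reduces the number of blocks, so repeated pooling ends in a nonincreasing density $\tilde f_n$. This is Watelet's procedure 3.4.

The next lemma is a form of the classical min-max characterization of isotonic regression; see Ayer et al. (1955), Barlow et al. (1972), and Mösching and Dümbgen (2020, proposition 4.2). We read it off from the familiar cumulative picture of a pooling step.

**Lemma 2.2.** *For every $x\ge0$ there are partition points $u\le x<v$ such that*

$$A(u,b)\le \tilde f_n(x)\le A(a,v)$$

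*for all partition points $a\le x<b$.*

*Proof.* For the histogram $g$ at any stage, put $D(y)=\int_0^y(g-\hat f_n)$. We claim that $D\ge0$, with equality at the endpoints of the blocks of $g$ and throughout the unbounded block.

At the start $D\equiv0$. A pooling step raises $g$ on one block and lowers it on the next, conserving mass. It therefore adds to $D$ a nonnegative tent function that vanishes outside the interior of their union. No block endpoint remains in that interior, and none is created. This proves the claim.

Now take $g=\tilde f_n$. Let $[u,v)$ be the block containing $x$, or the cell containing $x$ if that block is unbounded. Then $D(u)=D(v)=0$. Also $\tilde f_n\ge\tilde f_n(x)$ on $[0,v)$ and $\tilde f_n\le\tilde f_n(x)$ on $[u,\infty)$. Hence

$$(v-a)\tilde f_n(x)\le\int_a^v\tilde f_n=Q_n[a,v)-D(a)\le Q_n[a,v),$$

$$(b-u)\tilde f_n(x)\ge\int_u^b\tilde f_n=Q_n[u,b)+D(b)\ge Q_n[u,b).\qquad\square$$

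**Remark 2.3.** With $a$ and $b$ ranging as in the lemma,

$$\min_a\sup_b A(a,b)\le\sup_bA(u,b)\le\tilde f_n(x)\le\min_aA(a,v)\le\min_a\sup_bA(a,b).$$

Equality holds throughout. This is the min-max formula, and it shows that the order of the pooling steps does not matter.

The following is Watelet's theorem 3.10. It is not needed for consistency.

**Theorem 2.4.** *Let $J$ be $[0,\infty)$, or an interval $[0,T]$ that meets every cell containing an observation. Then*

$$\|\tilde f_n-f\|_J\le\|\hat f_n-f\|_J .$$

*Proof.* Call the right side $E$. Let $x\in J$ and let $[a,b)$ be its cell. Every cell in $[0,b)$ contains a point $y\in J$ with $y\le x$, so its height under $\hat f_n$ is at least $f(y)-E\ge f(x)-E$. Every cell in $[a,\infty)$ either has height $0$ or contains a point $y\in J$ with $y\ge x$, so its height is at most $f(x)+E$. Averaging and using lemma 2.2,

$$f(x)-E\le A(u,b)\le\tilde f_n(x)\le A(a,v)\le f(x)+E.\qquad\square$$

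## 3. Uniform consistency of the monotonized estimator.

### 3.1. Introduction.

Fix positive numbers $h_n$ with $nh_n/\log n\to\infty$, and put

$$\lambda_n=\Big(\frac{\log n}{nh_n}\Big)^{1/2},\qquad \varepsilon_n=(f(0)+8)\lambda_n .$$

Both sequences tend to $0$.

Lemma 3.2 is a crude oscillation bound for the empirical process; sharp bounds are in Stute (1982). Its exponential moment calculation is the standard one, which Watelet, following Révész (1968), uses at the endpoints. We apply it between quantiles of $Q$ instead of between partition points. The number of cells and the tail of $f$ then play no role.

Bounding an isotonic estimator through simultaneous control of interval averages is also the method of Yang and Barber (2019) and Mösching and Dümbgen (2020). Their uniform rates (theorems 6 and 3.3, respectively) omit neighbourhoods of the endpoints. Here the end cells allow the method to cover them.

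**Lemma 3.2.** *With probability one, for all sufficiently large $n$,*

$$f(t^-)-\varepsilon_n\le A(s,t)\le f(s)+\varepsilon_n\qquad\text{whenever } s\ge0 \text{ and } t-s\ge h_n .$$

*Proof.* Write $h=h_n$ and $\lambda=\lambda_n$, and take $n\ge3$ so large that $\lambda\le1$. Let $B$ be an interval and $p=Q(B)$. For either choice of sign, the variables $Y_i=\pm(1_B(X_i)-p)$ satisfy $|Y_i|\le1$, $\mathbb EY_i=0$ and $\mathbb EY_i^2\le p$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2p}$. By Markov's inequality,

$$P\Big[\sum_{i=1}^nY_i>n\lambda(p+4h)\Big]\le e^{n\lambda^2p-n\lambda^2(p+4h)}=n^{-4}.$$

So, except with probability at most $2n^{-4}$,

$$\text{(iii)}\qquad |Q_n(B)-Q(B)|\le\lambda\,(Q(B)+4h).$$

Cut $[0,\infty)$ into $n$ consecutive pieces of $Q$-measure $1/n$. At most $n^2$ intervals are unions of pieces. By the Borel–Cantelli lemma, almost surely all of them satisfy (iii) once $n$ is large.

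Now let $I=[s,t)$ with $t-s\ge h$. It lies between the union of the pieces it contains and the union of the pieces it meets. These two unions differ in $Q$-measure by at most $2/n$. Applying (iii) to both gives

$$|Q_n(I)-Q(I)|\le\lambda\Big(Q(I)+\frac2n+4h\Big)+\frac2n\le\lambda\,(Q(I)+8h)\le\varepsilon_n(t-s),$$

where we used $1/n\le\lambda^2h\le\lambda h$ and $Q(I)\le f(0)(t-s)$. Divide by $t-s$, and note that $Q(I)/(t-s)$ lies between $f(t^-)$ and $f(s)$. $\square$

**Theorem 3.3.** *Suppose that $\delta_n\to0$ and that, for large $n$, the first cell has length at least $h_n$, where $nh_n/\log n\to\infty$. Then $\|\tilde f_n-f\|_J\to0$ almost surely in each of the following cases.*

*(a) $f$ is continuous on $[0,\infty)$, and $J=[0,\infty)$.*

*(b) $\tau<\infty$, $f$ is continuous on $[0,\tau)$, and $J=[0,T_1]\cup[T_2,\infty)$ with $0\le T_1<\tau<T_2$.*

*(c) $\tau<\infty$, $f$ is continuous on $[0,\tau)$, $J=[0,\infty)$, and for large $n$ the point $\tau$ is the right endpoint of a cell of length at least $h_n$.*

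*Proof.* Work on the event of lemma 3.2, with $n$ large, and note that $h_n\le\delta_n$. Given $x\ge0$, take $u$ and $v$ from lemma 2.2. Let $a$ be the last partition point not exceeding $\max(x-h_n,0)$, and let $b$ be the first partition point not less than $x+h_n$. Both are within $2\delta_n$ of $x$.

Clearly $b-u\ge h_n$. Also $v-a\ge h_n$, because either $a\le x-h_n$, or $a=0$ and $[a,v)$ contains the first cell. The two lemmas therefore give

$$f(b^-)-\varepsilon_n\le A(u,b)\le\tilde f_n(x)\le A(a,v)\le f(a)+\varepsilon_n .$$

Since $f(b^-)\le f(x)\le f(a)$, it follows that

$$\text{(iv)}\qquad|\tilde f_n(x)-f(x)|\le f(a)-f(b^-)+\varepsilon_n .$$

A bounded, monotone, continuous function on an interval is uniformly continuous. So (iv) proves (a). It also proves (b), since there $f$ is uniformly continuous on $[0,\tau)$ and vanishes on $[\tau,\infty)$.

In case (c), almost surely all observations are less than the partition point $\tau$, so $\tilde f_n=0=f$ on $[\tau,\infty)$. For $x<\tau$, replace $b$ by $\min(b,\tau)$. We still have $b-u\ge h_n$, because $[u,\tau)$ contains the cell ending at $\tau$. Thus (iv) holds with $[a,b)\subset[0,\tau)$, and uniform continuity on $[0,\tau)$ completes the proof. $\square$

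## 4. Application to renewal processes.

### 4.1. Introduction.

We return to the model of 1.2, so that $G(0)=0$, $\mu<\infty$, and $f$ is given by (i). Since $\tilde f_n$ is a nonincreasing density, $\tilde f_n(0)>0$ and the estimator (ii) is always defined. It remains to control the division by $\tilde f_n(0)$.

**Lemma 4.2.** *If $0\in J\subset[0,\infty)$, then $\|\tilde G_n-G\|_J\le2\mu\|\tilde f_n-f\|_J$.*

*Proof.* We have $f(0)=1/\mu$, $0\le\tilde f_n/\tilde f_n(0)\le1$, and

$$f(0)\,(\tilde G_n-G)=(f-\tilde f_n)+\frac{\tilde f_n}{\tilde f_n(0)}\,\big(\tilde f_n(0)-f(0)\big).\qquad\square$$

**Theorem 4.3.** *Suppose that $\delta_n\to0$ and that, for large $n$, the first cell has length at least $h_n$, where $nh_n/\log n\to\infty$.*

*(a) If $G$ is continuous, then, whether or not $\tau$ is finite,*

$$P\Big[\sup_{x\ge0}|\tilde G_n(x)-G(x)|\to0\Big]=1 .$$

*(b) If $\tau<\infty$ and $G$ is continuous on $[0,\tau)$, the same holds with the supremum taken over $[0,T_1]\cup[T_2,\infty)$, for any $0\le T_1<\tau<T_2$.*

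*(c) If $\tau<\infty$, $G$ is continuous on $[0,\tau)$, and for large $n$ the point $\tau$ is the right endpoint of a cell of length at least $h_n$, then the conclusion of (a) holds.*

*Proof.* By (i), $f$ has the continuity required in the corresponding case of theorem 3.3. Apply that theorem and lemma 4.2. $\square$

Watelet's theorem 5.3 assumes that $\delta_n\to0$ and that all cells starting in a fixed neighbourhood of $0$ have length at least $n^{-1}(\log n)^r$, with $r>1$. In part (c) it also assumes that $\tau$ is a partition point, and imposes a similar bound, with exponent $s>1$, to the left of $\tau$. These hypotheses imply ours with $h_n=n^{-1}(\log n)^r$ in (a) and (b), and with $h_n=n^{-1}(\log n)^{\min(r,s)}$ in (c).

**Theorem 4.4.** *Let $J$ be $[0,\infty)$, or $[0,\tau]$ with $\tau<\infty$, and let $\chi(n)\ge0$. For any sequence of partitions, if $\chi(n)\|\hat f_n-f\|_J\to0$ almost surely, then*

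$$\chi(n)\|\tilde f_n-f\|_J\to0\quad\text{and}\quad\chi(n)\|\tilde G_n-G\|_J\to0\qquad\text{almost surely.}$$

*Proof.* Almost surely $J$ contains every observation. Apply theorem 2.4 and lemma 4.2. $\square$

The conclusion about $\tilde G_n$ is Watelet's theorem 5.4(b).

**Remark 4.5.** The consistency proof also gives rates directly. Suppose that $f$ is Lipschitz on $[0,\infty)$ with constant $L$, and that the partitions are as in theorem 3.3(a). By (iv), almost surely for large $n$,

$$\|\tilde f_n-f\|_{[0,\infty)}\le4L\delta_n+\varepsilon_n .$$

For cells of common length $cn^{-1/3}$ this is $O(n^{-1/3}(\log n)^{1/2})$. It implies the rate $o(n^{-1/3}\log n)$ of Watelet's 3.13.A, without the tail condition imposed there. For cells of common length $((\log n)/n)^{1/3}$ the bound is $O(((\log n)/n)^{1/3})$. By lemma 4.2, both rates hold for $\tilde G_n$ as well.
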